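# A short proof of the Bayes agreement theorem for the integrative nearest neighbor classifier

Claude

*Autonomous unpublished manuscript*

## Abstract

The integrative nearest neighbor (INN) classifier of Yu and Hou learns from training samples in which whole modalities may be missing. Their main theorem says that, at a test point away from the decision boundary, INN agrees with the Bayes classifier with probability at least $1-\delta$. Its published proof depends on the exact solution of a convex program and on the stopping rule of an algorithm. In this paper, we prove the theorem as stated with one application of Chebyshev's inequality. The argument shows that the hypotheses are incompatible, so the published statement is vacuous. We therefore also give a short direct proof that the same conclusion holds, with the same constants, when the offending assumption is weakened to a satisfiable one. This proof compares the INN weights with one explicit weight vector. It requires a centering condition on the labels, which the published proof uses implicitly and which cannot be omitted.

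**Keywords:** Bayes classifier, block-missing data, classification, concentration inequality, nearest neighbor

## 1 Introduction

Many classification problems draw their features from several sources, or modalities, such as brain images and laboratory assays. When a modality is not collected for a subject, a whole block of features is lost. Yu and Hou [1] introduced the INN classifier for training data of this kind. INN averages the labels of complete and incomplete samples, with weights chosen to minimize a bound on the estimation error. It extends the $k^*$-nearest neighbor rule of Anava and Levy [2] and draws on Donoho's minimax affine estimation [3].

Finite-sample guarantees are available for several related methods. Chaudhuri and Dasgupta [4] and Chen and Shah [5] analyze the ordinary nearest neighbor rule by controlling two events: the neighbors may be too distant, or their labels may be too noisy. Balsubramani et al. [6] obtain pointwise bounds for an adaptive rule. Sell et al. [7] obtain minimax rates, up to logarithmic factors, when features are missing.

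For INN, the corresponding guarantee is Theorem 1 of [1], and the only proof we know is the original one. That proof imports from [2] the solution of the weight problem by Lagrange multipliers and the correctness of a greedy algorithm. It then determines the number of positive weights (Proposition 1 of [1]) and bounds an order statistic by Bernstein's inequality (Proposition 2 of [1]). Finally, it combines these results with the inequalities of Hoeffding and Markov.

In this paper, we give two independent arguments, neither of which uses a result of [1] or [2]. The first proves the published statement with no added assumption, by showing that its hypotheses cannot hold together. The second establishes the intended guarantee under hypotheses that can hold. It does so without solving the weight problem or counting the neighbors that INN uses.

Section 2 recalls the model and the classifier. Section 3 states the results, Section 4 examines the assumptions through examples, and Section 5 concludes. The proofs are in the Appendix. We write $a_+=\max(a,0)$, $\lceil a\rceil$ for the least integer not below $a$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the usual vector norms, and $\mathcal I_{\{\cdot\}}$ for an indicator.

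## 2 Statistical setting and methodology

### 2.1 Statistical setting

Let $X$ be a feature vector with support $\Omega\subseteq\mathbb R^p$, and let $y\in\{0,1\}$ be its label. Put $\eta(\mathbf x)=\mathbb P(y=1\mid X=\mathbf x)$. The Bayes classifier is $\Phi^*(\mathbf x)=\mathcal I_{\{\eta(\mathbf x)\ge1/2\}}$.

There are $M$ missing patterns. Pattern $m$ reveals the coordinates in $\mathcal S_m\subseteq\{1,\dots,p\}$, and we set $\eta_m(\mathbf x)=\mathbb E(\eta(X)\mid X_{\mathcal S_m}=\mathbf x_{\mathcal S_m})$. The training samples are $(\mathbf x_i,y_i)$ for $1\le i\le n$. Sample $i$ has pattern $m(i)$, and $n_m$ samples have pattern $m$. All labels are observed.

As in [1], we fix a test point $\mathbf x_0\in\Omega$ and the matrix $\boldsymbol\Gamma$ of missingness indicators. **All probabilities and expectations concerning the training data are conditional on $\mathbf x_0$ and $\boldsymbol\Gamma$.** We denote by $\mathcal G$ the $\sigma$-field generated by the observed training features.

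### 2.2 Method

Given $L^*>0$ and $\tau_1^*,\dots,\tau_M^*\ge0$, define the distances

$$
\beta_i=\tau^*_{m(i)}+L^*\|\mathbf x_{i,\mathcal S_{m(i)}}-\mathbf x_{0,\mathcal S_{m(i)}}\|_2\ \ge 0 .
$$

For $t_0>0$, the INN weight vector $\hat{\boldsymbol\omega}$ minimizes

$$
J(\boldsymbol\omega)=t_0\|\boldsymbol\omega\|_2+\sum_{i=1}^n\omega_i\beta_i
\quad\text{subject to}\quad \omega_i\ge0,\quad \sum_{i=1}^n\omega_i=1. \tag{1}
$$

This is problem (4) of [1] with $\tilde L=L^*/t_0$ and $\tilde\tau=\tau^*/t_0$, multiplied by $t_0$. Since $J$ is continuous and strictly convex on the simplex, the minimizer exists and is unique. It depends only on the $\beta_i$ and is $\mathcal G$-measurable. The classifier is

$$
\Phi_n(\mathbf x_0)=\mathcal I_{\{\hat\eta(\mathbf x_0)\ge1/2\}},\qquad
\hat\eta(\mathbf x_0)=\sum_{i=1}^n\hat\omega_iy_i .
$$

## 3 Theoretical study

Fix $\epsilon\in(0,1/2)$ and $\delta\in(0,1)$, and suppose that $|\eta(\mathbf x_0)-1/2|\ge\epsilon$. Set

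$$
\ell=\log(4/\delta)>1,\qquad t_0=\sqrt{2\ell}.
$$

Let $\beta_{(1)}\le\dots\le\beta_{(n)}$ be the ordered distances, and define

$$
D_k=\sum_{i=1}^{k-1}(\beta_{(k)}-\beta_{(i)})^2,\qquad
C=\sum_{i=1}^n\mathcal I_{\{\beta_i\le\epsilon\}},\qquad N=\mathbb EC .
$$

If $F^{[m]}_{\mathbf x_0}$ is the distribution function of $\|\mathbf x_{i,\mathcal S_m}-\mathbf x_{0,\mathcal S_m}\|_2$ for a sample with pattern $m$, then

$$
N=\sum_{m=1}^M n_mF^{[m]}_{\mathbf x_0}\!\left(\frac{\epsilon-\tau_m^*}{L^*}\right),
$$

which is the effective sample size $N(\mathbf x_0)$ of [1]. The main theorem of that paper reads as follows.

**Theorem 1 (Yu and Hou).** *Assume the following.*

- **A1.** *For all $m$ and all $\mathbf x,\mathbf x'\in\Omega$, we have $|\eta_m(\mathbf x)-\eta(\mathbf x')|\le\tau_m^*+L^*\|\mathbf x_{\mathcal S_m}-\mathbf x'_{\mathcal S_m}\|_2$.*
- **A2.** *The labels $y_i$ are independent given $\mathcal G$, and the distances $\beta_i$ are independent.*
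- **A3.** *For every integer $k$ with $5\ell\le k\le n$,*

$$
\mathbb E\,e^{-D_k/2}\le\delta^2/16=e^{-2\ell}. \tag{2}
$$

*If $N\ge10\ell$, then $\mathbb P(\Phi_n(\mathbf x_0)=\Phi^*(\mathbf x_0))\ge1-\delta$.*

The restriction $k\le n$ is implicit in [1], since $D_k$ is otherwise undefined.

Our proof shows that no model satisfies all these hypotheses. The condition $N\ge10\ell$ tends to place the $\lceil5\ell\rceil$ smallest distances in $[0,\epsilon]$, while A3 requires them to be more widely spread than this interval allows.

The defect can be repaired by requiring (2) at a single value of $k$. We must also state a condition on the labels.

- **A4.** *For every $i$, we have $\mathbb E(y_i\mid\mathcal G)=\eta_{m(i)}(\mathbf x_i)$.*

The published proof uses A4 when it applies Hoeffding's inequality to the variables $y_i-\eta_{m(i)}(\mathbf x_i)$. The condition holds, for example, for independent samples with modalities missing completely at random. Definition 1 of Sell et al. [7] imposes a condition of the same type.

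The direct argument is based on the quantity

$$
Q=\sum_{i=1}^n(\epsilon-\beta_i)_+^2 .
$$

**Proposition 1.** *Under A1, A2 and A4,*

$$
\mathbb P(\Phi_n(\mathbf x_0)\ne\Phi^*(\mathbf x_0))\le e^{-2t_0^2}+\mathbb P(Q<t_0^2).
$$

**Theorem 2.** *Assume A1, A2, A4 and either of the following conditions:*

- *(a) $N\ge10\ell$, and (2) holds for the single integer $k=\lceil N/2\rceil$;*
- *(b) $\mathbb EQ\ge4\ell$.*

*Then $\mathbb P(\Phi_n(\mathbf x_0)=\Phi^*(\mathbf x_0))\ge1-\delta$.*

In (a) we have $5\ell\le\lceil N/2\rceil\le n$, so only one of the inequalities in A3 is retained. Thus, in the setting where the published argument operates, part (a) gives Theorem 1 with its original constants and with no appeal to the incompatibility.

Part (b) dispenses with A3. Every sample with $\beta_i\le\epsilon/2$ contributes at least $\epsilon^2/4$ to $Q$, so (b) holds whenever

$$
\sum_{m=1}^Mn_mF^{[m]}_{\mathbf x_0}\!\left(\frac{\epsilon/2-\tau_m^*}{L^*}\right)\ge\frac{16}{\epsilon^2}\log\frac4\delta .
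$$

The missing patterns contribute additively to this condition, which supports the interpretation given in [1].

Several ingredients of the direct proof are borrowed. The separation of bias from noise, followed by Hoeffding's inequality, is used in [1, 2]. The count $C$ and the application of Markov's inequality to (2) come from [1]. Our comparison vector is suggested by Theorem 3.1 of [2], where the optimal weights are shown to be proportional to $(\lambda-\beta_i)_+$ for a data-dependent threshold $\lambda$. The simplification is to put the known margin $\epsilon$ in place of $\lambda$. The resulting vector only has to be feasible, so no optimality conditions are needed.

## 4 Examples

In each example, the training samples and their missingness indicators are independent and identically distributed before conditioning. We fix $\delta<1/2$.

**Example 1: the hypotheses of Theorem 2 can be met.** Take two scalar modalities, with $X$ uniform on $[0,1]^2$ and $\eta\equiv3/4$. Let $\mathbf x_0=\mathbf 0$, $\epsilon=L^*=1/4$ and $\tau^*=0$. Let the second modality be missing completely at random, and condition on its being missing in every sample. Then A1, A2 and A4 hold, and the $\beta_i$ are uniform on $[0,1/4]$. Hence $N=n$ and $\mathbb EQ=n/48$, so (b) holds for $n\ge192\ell$.

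Now let $k=\lceil n/2\rceil$. By the law of large numbers, with probability tending to one, $\beta_{(k)}\ge1/10$ and at least $n/10$ distances are below $1/20$. On this event $D_k\ge n/4000$. Therefore $\mathbb Ee^{-D_k/2}\to0$, and (a) also holds for all large $n$.

**Example 2: A4 cannot be omitted from Theorem 2.** Modify Example 1 so that, independently of the features, the second modality is missing with probability $1$ when $y=0$ and with probability $1/9$ when $y=1$. Given the same $\boldsymbol\Gamma$, the features have the same distribution as before. Thus A1 and A2 hold, as do (a) and (b) for large $n$. The labels are independent of the features and now have mean

$$
\frac{(3/4)(1/9)}{(3/4)(1/9)+1/4}=\frac14 .
$$

Hence $\mathbb E\hat\eta(\mathbf x_0)=1/4$, and Markov's inequality gives $\mathbb P(\Phi_n(\mathbf x_0)=1)\le1/2$. Since $\Phi^*(\mathbf x_0)=1$, the conclusion fails.

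**Example 3: A3 cannot simply be deleted from Theorem 1.** Let $X=\mathbf x_0$ almost surely, with no missing data, $\tau^*=0$ and $\eta(\mathbf x_0)=1/2+\epsilon$. Then A1, A2 and A4 hold, $N=n$, and INN is the majority vote. For a fixed odd $n\ge10\ell$, its probability of agreeing with the Bayes classifier tends to $1/2$ as $\epsilon\to0$. A sufficient sample size must therefore depend on $\epsilon$. In this example, condition (b) reads $n\ge4\ell/\epsilon^2$.

## 5 Concluding remarks

The main theorem of [1] follows from Chebyshev's inequality alone, because its hypotheses are incompatible. The guarantee it was meant to express holds under either condition of Theorem 2, once the labels are correctly centered. Its proof needs only one feasible point of (1) and elementary tail bounds. Both theorems concern the prescribed tuning parameters. They do not cover parameters chosen by validation, and they do not affect the numerical findings of [1].

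## Appendix

**Proof of Theorem 1.** Suppose that the hypotheses hold, and let $k=\lceil5\ell\rceil$. Since $k\le10\ell\le N\le n$, inequality (2) applies to this $k$. The count $C$ is a sum of independent indicators, so $\operatorname{Var}C\le N$. Chebyshev's inequality gives

$$
\mathbb P(C<k)=\mathbb P(C<5\ell)\le\mathbb P(C<N/2)\le 4/N<1/2 .
$$

When $C\ge k$, the $k$ smallest distances lie in $[0,1/2]$, so $D_k\le(k-1)/4<2\ell$. Therefore

$$
e^{-2\ell}\ \ge\ \mathbb Ee^{-D_k/2}\ \ge\ e^{-\ell}\,\mathbb P(C\ge k)\ \ge\ e^{-\ell}/2 .
$$

This says that $\delta=4e^{-\ell}\ge2$, contrary to $\delta<1$. The hypotheses are thus never satisfied, and the theorem follows. ∎

The remaining proofs do not use this argument. They use Hoeffding's inequality [8, Theorem 2]: if $Z_1,\dots,Z_n$ are independent, $Z_i$ lies in an interval of length $c_i$, and $\mathbf c\ne\mathbf 0$, then for $t>0$,

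$$
\mathbb P\Big(\sum_i(Z_i-\mathbb EZ_i)\ge t\|\mathbf c\|_2\Big)\le e^{-2t^2}. \tag{3}
$$

**Proof of Proposition 1.** Condition on $\mathcal G$, which determines $Q$ and $\hat{\boldsymbol\omega}$, and suppose that $Q\ge t_0^2$. Put $u_i=(\epsilon-\beta_i)_+$, so that $\sum_iu_i(\epsilon-\beta_i)=\|\mathbf u\|_2^2=Q>0$. The vector $\mathbf u/\|\mathbf u\|_1$ is feasible in (1). Hence

$$
J(\hat{\boldsymbol\omega})\le J\!\left(\frac{\mathbf u}{\|\mathbf u\|_1}\right)
=\epsilon+\frac{t_0\sqrt Q-Q}{\|\mathbf u\|_1}\le\epsilon. \tag{4}
$$

Let $\mu_i=\mathbb E(y_i\mid\mathcal G)$. By A1 and A4, $|\mu_i-\eta(\mathbf x_0)|\le\beta_i$. Let $s\in\{-1,1\}$ be the sign of $1/2-\eta(\mathbf x_0)$. If the two classifiers disagree, then $s(\hat\eta(\mathbf x_0)-\eta(\mathbf x_0))\ge\epsilon$, and so by (4),

$$
s\sum_i\hat\omega_i(y_i-\mu_i)\ \ge\ \epsilon-\sum_i\hat\omega_i\beta_i\ \ge\ t_0\|\hat{\boldsymbol\omega}\|_2 .
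$$

By A2 and (3), applied with $Z_i=s\hat\omega_iy_i$, this event has conditional probability at most $e^{-2t_0^2}$. Averaging over the event $\{Q\ge t_0^2\}$ and adding the probability of its complement proves the claim. ∎

**Proof of Theorem 2.** Since $e^{-2t_0^2}=(\delta/4)^4<\delta/2$, Proposition 1 reduces the theorem to showing that $\mathbb P(Q<2\ell)\le\delta/2$.

We use the standard Chernoff argument. Let $Z$ be a sum of independent $[0,1]$-valued variables. Markov's inequality and the bound $e^{-z}\le1-(1-e^{-1})z$ on $[0,1]$ give

$$
\mathbb P(Z\le\mathbb EZ/2)\le e^{\mathbb EZ/2}\,\mathbb Ee^{-Z}\le e^{-(1/2-1/e)\mathbb EZ}\le e^{-\mathbb EZ/10}. \tag{5}
$$

(a) Let $k=\lceil N/2\rceil$. If $C\ge N/2$, then $\beta_{(k)}\le\epsilon$, and hence $Q\ge D_k$. Applying (5) to $C$, and Markov's inequality to $e^{-D_k/2}$, we obtain

$$
\mathbb P(Q<2\ell)\le\mathbb P(C<N/2)+\mathbb P(D_k<2\ell)
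\le e^{-N/10}+e^{\ell}\,\mathbb Ee^{-D_k/2}\le2e^{-\ell}=\delta/2 .
$$

(b) The variable $4Q$ is a sum of independent $[0,1]$-valued variables and has mean at least $16\ell$. By (5), $\mathbb P(Q<2\ell)\le e^{-16\ell/10}<\delta/2$. ∎
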